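# A Pathwise Proof of Epsilon-Optimality for Hierarchical Discretized Pursuit Nonlinear Learning Automata

Claude

*Autonomous unpublished manuscript*

*Abstract*—**We give a short proof of Papadimitriou's theorem that the hierarchical discretized pursuit nonlinear learning automaton is epsilon-optimal in every stationary environment with a unique optimal action. The automata of all resolutions are run on the same random input. The strong law of large numbers is applied to that input, and the analysis of the automaton itself is deterministic. No martingale, tail estimate, or conditioning is needed. The convergence time depends on the resolution. The original statement omits this dependence, which we show to be necessary and of linear order.**

*Index Terms*—**Hierarchical learning automaton, pursuit learning algorithm, epsilon-optimality, coupling, strong law of large numbers**

## I. Introduction

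A learning automaton repeatedly selects one of finitely many actions and receives a random reward or penalty. Its goal is to settle on the action most likely to be rewarded. A *pursuit* automaton estimates the reward probabilities and shifts its choice probabilities toward the action with the best estimate [2], [3]. It is *discretized* if these probabilities move on a finite grid, whose fineness is set by a resolution parameter. It is *hierarchical* if the selection is made by a tree of smaller automata.

Papadimitriou [1] combined these features in the hierarchical discretized pursuit nonlinear (HDPN) automaton. His main theorem is that the HDPN is epsilon-optimal: at a sufficiently large resolution, it finds the optimal action with probability as close to one as desired.

Proofs of such theorems usually have three stages [1], [3], [4]. Every action is sampled many times, the optimal action then has the best estimate, and its choice probability then rises to one. Martin and Tilak [5] pointed out a recurring gap in the second stage. The estimates are shown to be ranked correctly with high probability at each late time, whereas the third stage needs this at all late times simultaneously. Their objection also applies to the last step of [1]. Their repair concerns continuous pursuit with a vanishing step size. Later proofs for a fixed step size treat absorbing continuous pursuit [6], discretized pursuit [7], and a different hierarchical discretized scheme [8].

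This paper keeps the three stages and makes each of them deterministic. We draw all the randomness in advance and mark certain iterations as *forcing times* for each leaf of the tree. These times do not depend on the resolution or on the state of the automaton. They supply both the early exploration and the final convergence.

Several ingredients are borrowed. The observation that a large resolution prolongs exploration is used in [1] and [3]. Drawing the responses in advance is the reward-stack model of bandit theory [9, Sec. 4.6], and coupling through common uniform variables is standard. Combining forced sampling with the strong law goes back to Robbins [10]; Cowan and Katehakis [11] give pathwise arguments of this kind. In those works forced sampling is built into the policy, whereas here it is only a device of the analysis. We know of no earlier proof of the HDPN theorem along these lines.

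Section II describes the automaton, and Section III defines the common random input. Section IV states the theorem, Section V compares the proof with earlier ones, and Section VI concludes. The complete proofs are in the Appendix.

## II. The HDPN Learning Automaton

There are $r\ge2$ actions $a_1,\dots,a_r$. Each selection of $a_i$ is rewarded with a fixed probability $d_i\in[0,1]$, independently of the past. As in [1], the optimal action $a_b$ is unique: $d_b>d_i$ for all $i\ne b$.

### A. The Hierarchy

The actions occupy the leaves of a fixed binary tree, which need not be complete. Its internal nodes, the *subautomata*, have two branches each and lie on levels $1,\dots,N$, with the root on level 1.

A subautomaton on level $L$ has a state $S\in\{0,1,\dots,m_L\}$, where $m_L=n/2^{L-1}$. The resolution parameter $n$ ranges over the positive multiples of $2^N$, so that every middle state $m_L/2$ exists.

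### B. The Output Function

In state $S$, a subautomaton on level $L$ takes its first branch with probability $g(S/m_L)$ and its second branch otherwise. Here

$$
g(x)=\begin{cases}\frac12(2x)^e,&0\le x\le\frac12,\\[2pt] 1-\frac12(2-2x)^e,&\frac12<x\le1.\end{cases}
$$

The exponent in [1] is $e=0.01$; we allow any $0<e\le1$. We use only that $g$ increases from $g(0)=0$ to $g(1)=1$ and that

$$
\tfrac14\le g(x)\le\tfrac34\qquad\text{for }\tfrac14\le x\le\tfrac34. \tag{1}
$$

This holds because $g(\frac14)=1-g(\frac34)=2^{-1-e}\ge\frac14$.

### C. The Learning Algorithm

The *estimate* of an action is the fraction of its selections that have been rewarded. In a trial period, each action is selected a fixed number $Z\ge1$ of times. The actions are then assigned to the leaves. Our proof covers any assignment rule, including the positioning algorithm of [1].

Every subautomaton starts in its middle state. Iteration $t=1,2,\dots$ consists of the following steps.

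1. Descend from the root according to the branch probabilities, and select the action at the leaf reached.
2. Observe the response and update that action's estimate. After a penalty, go to the next iteration.
3. After a reward, choose a *leader*, meaning an action with the largest estimate. Ties may be broken by any rule.
4. Move each subautomaton on the path to the leader one state in favor of its branch on that path, unless that branch already has probability one.
5. If all branches on that path now have probability one, *stop* at the leader.

Let $p_i(t)$ be the product of the branch probabilities on the path to $a_i$ after $t$ iterations. Once the automaton stops, these values remain fixed.

## III. Formal Definition of the Random Input

Draw the following mutually independent random variables:

- $X_{i,k}\in\{0,1\}$ with mean $d_i$, for $1\le i\le r$ and $k\ge1$;
- $U_{t,L}$, uniform on $(0,1)$, for $t\ge1$ and $1\le L\le N$.

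The $k$th selection of $a_i$, counting the trial period, is rewarded exactly when $X_{i,k}=1$. Its estimate after $k$ selections is therefore

$$\bar X_{i,k}=(X_{i,1}+\dots+X_{i,k})/k.$$

In iteration $t$, the subautomaton reached on level $L$ takes its first branch exactly when $U_{t,L}<g(S/m_L)$. Any randomness used for positioning or tie-breaking is drawn independently.

Each branching decision and each response reads a previously unread variable, whose index is determined by the past. Hence, for every $n$, this construction has the law described in Section II. We use the same input for all $n$.

Call $t$ a **forcing time** for a leaf if

- $U_{t,L}<\frac14$ on each level $L$ where the path to that leaf takes the first branch, and
- $U_{t,L}>\frac34$ on each level $L$ where it takes the second.

Call a leaf **open** while every branch on its path has probability at least $\frac14$. The branching rule immediately gives:

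> **(F)** If a leaf is open at the start of iteration $t$, and $t$ is a forcing time for it, then iteration $t$ selects that leaf.

## IV. Proof of Epsilon-Optimality

**Theorem:** In every stationary environment with a unique optimal action $a_b$, the HDPN is epsilon-optimal. More precisely, for every $\delta>0$ there is an $n_0<\infty$ such that, for each $n>n_0$, some $t_0<\infty$ satisfies

$$
\Pr\{p_b(t)=1\text{ for all }t>t_0\}>1-\delta. \tag{2}
$$

In particular, $\Pr\{|p_b(t)-1|<\varepsilon\}>1-\delta$ for all $\varepsilon>0$ and all $t>t_0$.

*Proof:* See Lemmas 1 and 2 and Theorem 1 in the Appendix.

*Remark:* The wording in [1] places $t_0$ before $n$. It must be read as allowing $t_0$ to depend on $n$, because it is false otherwise. Indeed, if $t\le n/4$, the root's state after $t$ iterations lies in $[n/4,3n/4]$, so (1) gives $p_b(t)\le\frac34$ on every run. For $\varepsilon\le\frac14$ and $\delta<1$, this forces $t_0\ge\lfloor n/4\rfloor$. Theorem 2, a supplement to the main proof, shows that a $t_0$ linear in $n$ also suffices.

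## V. Comparison with Earlier Proofs

Table I shows what replaces each part of the original argument.

**TABLE I. THE THREE STAGES OF THE PROOF**

| Stage | In [1] | Here |
|---|---|---|
| Every action is sampled often | Three lemmas on probability increments, a binomial tail bound, and l'Hôpital's rule | All leaves are initially open, so (F) applies |
| The optimal action leads forever | Weak law of large numbers, leaving the gap described in [5] | Strong law, applied to the input |
| The automaton converges | Submartingale convergence at each node of the optimal path | The optimal leaf stays open, so (F) applies again |

The later proofs for related schemes also analyze the adaptively sampled process. The proof in [5] uses Hoeffding's inequality, a comparison of moment generating functions, and a summability lemma. The approach of [6]–[8] draws on concentration bounds for the estimates, submartingales, and the theory of regular functions.

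We avoid these tools by applying the law of large numbers only to independent sequences that the automaton cannot influence. The dependence between sample counts and estimates then never has to be controlled. Nor do we have to condition on the future event that the ranking stays correct.

## VI. Conclusion

When the optimal action is unique, almost every random input determines a finite number $T$ such that every HDPN of resolution at least $2^{N+1}T$ stops at that action. Epsilon-optimality follows at once. The argument is independent of the positioning rule, and it uses the nonlinear output function only through monotonicity, its endpoint values, and (1).

## Appendix

Fix $\theta$ with $\max_{i\ne b}d_i<\theta<d_b$. Note that $\theta>0$.

**Lemma 1:** Almost surely there are positive integers $M$ and $T$, determined by the input and not depending on $n$, such that:

(a) $\bar X_{b,k}>\theta>\bar X_{i,k}$ for all $k\ge M$ and all $i\ne b$;

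(b) every leaf has infinitely many forcing times, at least $M$ of which lie in $\{1,\dots,T\}$.

*Proof:* By the strong law of large numbers, $\bar X_{i,k}\to d_i$ almost surely for each $i$. Let $M$ be the least positive integer satisfying (a).

For a fixed leaf, the events "$t$ is a forcing time" are independent and have a common probability of at least $4^{-N}$. By the strong law, infinitely many of them occur almost surely. There are finitely many leaves, so we can let $T$ be the least positive integer satisfying (b). ∎

**Lemma 2:** On any input satisfying (a) and (b), every HDPN with $n\ge2^{N+1}T$ stops at $a_b$.

*Proof:* Each $m_L$ is at least $4T$, and each state moves by at most one per iteration. Through the end of iteration $T$, every state therefore lies in $[m_L/4,\,3m_L/4]$. By (1), all leaves are open during this period and the automaton does not stop. By (F) and (b), every action has been selected at least $M$ times by the end of iteration $T$.

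By (a), $a_b$ is the only leader from then on. Thus the automaton cannot stop at another action. Moreover, no branch on the path to $a_b$ loses probability after iteration $T$, so its leaf stays open. Since $m_L\le n$, any $n$ rewards after iteration $T$ suffice to bring all these branches to probability one and stop the automaton.

Suppose it never stops. By (F) and (b), it selects $a_b$ infinitely often. Since $\bar X_{b,k}>\theta>0$ for all $k\ge M$, it receives infinitely many rewards, a contradiction. ∎

**Theorem 1:** Let the optimal action $a_b$ be unique. For every $\delta>0$ there is an $n_0$ such that, for each $n>n_0$, relation (2) holds for some finite $t_0$.

*Proof:* Since $T$ is almost surely finite, we can choose $n_0$ with $\Pr\{2^{N+1}T\le n_0\}>1-\delta$. Fix $n>n_0$. The events "the automaton has stopped at $a_b$ by iteration $t$" increase with $t$. By Lemma 2, their union has probability greater than $1-\delta$. Hence so does one of them, and its index serves as $t_0$. ∎

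This completes the proof of the main theorem. The next result supplies the linear bound mentioned in Section IV.

**Theorem 2:** Fix any $K>4^N/d_b$. In Theorem 1, $n_0$ can be chosen so that $t_0=Kn$ works for every $n>n_0$.

*Proof:* Let $R(t)$ be the smallest number of forcing times that any leaf has in $\{1,\dots,t\}$, and put

$$W(t)=X_{b,Z+1}+\dots+X_{b,Z+R(t)}.$$

By the strong law, almost surely $\liminf R(t)/t\ge4^{-N}$, and hence $\liminf W(t)/t\ge4^{-N}d_b>1/K$. Almost surely, all sufficiently large $n$ therefore satisfy

$$
n\ge2^{N+1}T\qquad\text{and}\qquad W(\lfloor Kn\rfloor)\ge n+T. \tag{3}
$$

In particular, the probability of (3) tends to one as $n\to\infty$.

Assume (3). The proof of Lemma 2 shows that the leaf of $a_b$ is open throughout the run, and that $n$ rewards after iteration $T$ stop the automaton. Suppose it has not stopped by the end of iteration $\lfloor Kn\rfloor$. By (F), it has selected $a_b$ at least $R(\lfloor Kn\rfloor)$ times since the trial period, collecting at least $n+T$ rewards. At least $n$ of these came after iteration $T$, a contradiction. It therefore stops within $Kn$ iterations, and by Lemma 2 it stops at $a_b$. ∎
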